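# When Is a Fixed Schedule Enough for Multiple Queues with Size-Independent Service Times?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server empties one of several Poisson queues in each period. We ask how much long-run average cost can be saved over the best fixed schedule by observing the queues. When all arrival rates are multiplied by a large $n$, the saving is either exponentially small or equal to $\kappa\sqrt n+O(1)$ with $\kappa>0$. For two queues, the second case occurs exactly when the ratio of the rates is one of $3,6,10,\dots$. For three queues it occurs on open sets of rates. When one of the three is much faster than the others, it is decided for most rates by a greatest common divisor, and it has limiting probability $49/(6\pi^2)\approx0.83$.

## 1. Introduction

A shuttle operator can either publish a timetable or count the waiting passengers before each trip. We study how much the second option is worth. The model is that of Liu and Wang [1], with any number of queues: 1) arrivals are Poisson; 2) a single server attends one queue per period; 3) a service removes everyone in that queue.

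For two queues, Liu and Wang found the best state-independent policy and computed its gap from the optimal state-dependent policy in examples. There the relative gap fell steadily as the ratio of the rates grew. We ask what determines this gap, and answer the question for the long-run average cost when all rates are multiplied by a large $n$. The dependence on the rates turns out to be arithmetic.

In Section 3 we divide rate vectors into two classes. They are *flexible* if two optimal cyclic schedules can reach the same situation and continue differently, and *rigid* otherwise. In Section 4 we prove three results.

- Both policies cost order $n$. Their gap is $e^{-\Theta(n)}$ for rigid rates, and $\kappa\sqrt n+O(1)$ with $\kappa>0$ for flexible rates (Theorem 1).
- Two queues are flexible exactly when the ratio of their rates is a triangular number other than 1. We find $\kappa$ in this case (Theorem 2).
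- With one fast queue and several slow ones, give each slow queue the cycle length that it would have in the two-queue problem. Apart from a vanishing fraction of rates, the system is rigid exactly when these cycle lengths satisfy a congruence condition. For two slow queues, the condition is that their greatest common divisor is at least 4 (Theorem 3).

Flexibility requires an exact tie between schedules, so one might expect it to be exceptional, as it is for two queues. Theorem 3 shows that it becomes the more common case once a second slow queue is added. Section 5 gives examples.

## 2. Literature Review

The closest work is [1]. For symmetric parallel queues with a batch server, Xia et al. [2] prove optimality properties of serving the longest queue. Dynamic visiting rules for batch service are studied in [3, 4], and an index policy based on a fluid model is proposed in [5]. Hu et al. [6] prove fluid-scale optimality results for polling systems with large switchover times. To our knowledge, the order of the gap studied here has not been determined before, even for two queues.

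Choosing a state-independent policy is the maintenance scheduling problem of Anily, Glass and Hassin [7, 8]; see also Bar-Noy et al. [9]. The existence of an optimal cycle is from [7], as is the idea of comparing with two-queue problems, which underlies Lemma 2. Congruence conditions for exactly periodic schedules are classical [10]. The potential in Lemma 1 is a standard device of max-plus algebra [11]. That scheduling literature looks for one good schedule, whereas we need to know whether the set of all optimal schedules branches.

A contrast between exponential and square-root gaps is known for restless bandits, where it is governed by degeneracy of a linear program (Gast et al. [12]). Yan et al. [13] obtain a Gaussian correction over a finite horizon, up to logarithmic factors, when the fluid optimum is unique. Theorem 1 is in the same spirit, and like [13] it uses a Wasserstein coupling. However, our benchmark is an open-loop policy, the horizon is infinite, and the square-root term is caused by non-uniqueness. We know of no counterpart of Theorem 3.

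## 3. Model and Analysis

There are $N=d+1\ge2$ queues $Q_0,\dots,Q_d$, initially empty. They have independent Poisson arrivals of rates $n\lambda_i$, where $\lambda_0\ge\lambda_i>0$. At each epoch $t=1,2,\dots$ one queue is emptied, and the cost is the number of customers left behind. We omit the waiting incurred during the period of arrival, which no policy affects.

The cost of a policy is the limit superior of its expected average cost. This corresponds to the limit $\gamma\to1$ of the discount factor in [1]. Let $\mathrm{OPT}(n)$ be its infimum over all nonanticipating, possibly randomized, policies. Until Section 4.3, $C$ and $a$ denote positive constants depending only on $\lambda$.

The *age* $A_i(t)$ is the time since the last service of $Q_i$ at or before $t$, with $A(0)=0$. The vector $A(t)$ walks in a directed graph on $\mathbb Z_+^N$: serving $Q_i$ resets coordinate $i$ to zero and adds one to the others.

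Let $\xi_{i,t}$ be the number of arrivals to $Q_i$ in $(t-1,t]$ minus $n\lambda_i$, with $\xi_{i,t}=0$ for $t\le0$. The cost at epoch $t$ is $nc(A(t))+S_t(A(t))$, where
$$c(v)=\sum_i\lambda_iv_i,\qquad S_t(v)=\sum_i\sum_{\ell=0}^{v_i-1}\xi_{i,t-\ell}.$$
We write $|v|=\sum_iv_i$.

A *cycle* is a closed walk, possibly with repeated vertices. Equivalently, it is a periodic schedule that serves every queue. Let $g$ be the infimum, over cycles, of the mean of $c$, and call a cycle *optimal* if its mean is $g$. Vertices and edges of optimal cycles are *critical*.

The rates $\lambda$ are **flexible** if some vertex has two outgoing critical edges, and **rigid** otherwise. Rigidity is weaker than uniqueness. With equal rates, the optimal cycles are the round robins in all orders, and the rates are rigid.

**Lemma 1.** *An optimal cycle exists, and there are finitely many critical edges. There are a bounded function $h$ and a constant $\eta>0$ such that*
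$$\rho(v,v')=c(v)-g+h(v')-h(v)$$
*is zero on critical edges and at least $\eta(1+|v|)$ on all other edges.*

**Proof.** Let $h_0(v)$ be the infimum of $\sum_{j<k}(c(v_j)-g)$ over walks $v=v_0,\dots,v_k$ with $k\ge0$. Deleting a closed subwalk does not increase this sum, and only finitely many vertices have $c<g$. So $h_0$ is bounded.

The corresponding $\rho_0$ is nonnegative and at least $c(v)-C$. Hence its zero set $E_0$ is finite, and its other values are at least some $\eta_0>0$. If $E_0$ contained no cycle, every cycle would have mean at least $g+\eta_0/(|E_0|+1)$, which is impossible. Thus optimal cycles exist, and they are exactly the cycles in $E_0$.

Let $q(v)\le|E_0|+1$ count the vertices reachable from $v$ within $E_0$, including $v$. On an edge of $E_0$ we have $q(v')\le q(v)$, with equality exactly when the edge is critical. Take $h=h_0-\delta q$ with $\delta=\eta_0/(2|E_0|)$. Then $\rho$ vanishes on critical edges. On other edges it is at least $\delta$ and at least $c(v)-C$, which gives the bound. $\square$

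In particular, every cycle made of critical edges is optimal. Put $\rho_t=\rho(A(t),A(t+1))$. By telescoping, the total cost up to epoch $T$ is
$$ngT+\sum_{t=1}^T\big[n\rho_t+S_t(A(t))\big]+O(n).\tag{1}$$
A state-independent policy has $\mathbb E S_t(A(t))=0$, so the best such policy costs $ng$. The gap that we study is
$$\Delta(n)=ng-\mathrm{OPT}(n).$$

## 4. The Gap of State-Independent Policies

### 4.1 The two possible orders of the gap

We first define $\kappa$. Fix an integer $D$ larger than every coordinate of every critical vertex. Let $\zeta_{i,t}$ be independent $N(0,\lambda_i)$ variables.

A *critical control* is a random walk $B(0),B(1),\dots$ along critical edges. It starts at a fixed vertex, and $B(t)$ is chosen using the noise up to time $t$ and independent randomization. Let $W_{i,s}\in[0,D)$ be the time from $s$ to the first service of $Q_i$ at or after $s$. The *gain* of the control over horizon $L$ is
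$$-\mathbb E\sum_{s=1}^L\sum_i\zeta_{i,s}W_{i,s}.$$
Let $G_L$ be the supremum of the gain over all critical controls. Define $G_L^n$ in the same way with $\xi$ in place of $\zeta$.

We have $0\le G_L\le CL$, and conditioning at time $L$ gives $G_{L+L'}\le G_L+G_{L'}$. So we may set
$$\kappa=\lim_{L\to\infty} G_L/L=\inf_L G_L/L.$$

**Theorem 1.** *If $\lambda$ is rigid, then $e^{-Cn}\le\Delta(n)\le e^{-an}$ for all large $n$. If $\lambda$ is flexible, then $\kappa>0$ and $\Delta(n)=\kappa\sqrt n+O(1)$.*

We divide the proof into four claims, each for large $n$.

**Claim 1.** *For rigid rates, $e^{-Cn}\le\Delta(n)\le e^{-an}$.*

**Claim 2.** *$|G_L^n-\kappa\sqrt n\,L|\le C(L+\sqrt n)$, and $\Delta(n)\ge\kappa\sqrt n-C$.*

**Claim 3.** *$\Delta(n)\le\kappa\sqrt n+C$.*

**Claim 4.** *For flexible rates, $\kappa>0$.*

Two estimates will be used. First, for each $\delta>0$ there are random variables $\Gamma_t\ge0$ such that
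$$|S_t(v)|\le\delta n|v|+\Gamma_t\ \text{ for all }v,\qquad\mathbb E\Gamma_t\le Ce^{-an},\tag{2}$$
where the constants also depend on $\delta$. Indeed, take
$$\Gamma_t=\sum_i\sum_{k\ge1}\big(|\xi_{i,t}+\dots+\xi_{i,t-k+1}|-\delta nk\big)^+.$$
For $0<s\le1$, use $x^+\le e^{sx}/s$ and the Poisson moment generating function. The $(i,k)$ term has mean at most $(2/s)e^{-nk(s\delta-\lambda_is^2)}$, and a small $s$ gives (2).

Second, every critical control driven by $\xi$ satisfies
$$\mathbb E\Big|\sum_{t=1}^LS_t(B(t))-\sum_{s=1}^L\sum_i\xi_{i,s}W_{i,s}\Big|\le C\sqrt n.\tag{3}$$
This is because the coefficients of $\xi_{i,s}$ in the two sums lie in $[0,D)$, and agree unless $s$ is within $D$ of $0$ or $L$. The same holds on any shifted interval. It also holds for $\zeta$, with bound $C$.

For a given policy, call $t$ *bad* if the edge $(A(t),A(t+1))$ is not critical. Put $b_t=1+|A(t)|$ for bad $t$, and $b_t=0$ otherwise. Then $\rho_t\ge\eta b_t$.

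**Proof of Claim 1.** Fix a policy and $t>D$. If $A(t-D)$ is critical, let $\hat A(t)$ be the unique vertex reached from it by $D$ critical edges. Otherwise let $\hat A(t)=0$. This vector is known at time $t-D$, while $S_t(\hat A(t))$ involves only later arrivals. Hence $\mathbb ES_t(\hat A(t))=0$.

If $A(t)\ne\hat A(t)$, some $s\in[t-D,t-1]$ is bad, and then $|A(t)|+|\hat A(t)|\le2NDb_s$. Applying (2) with $\delta=\eta/(2ND^2)$ gives
$$S_t(A(t))\ge S_t(\hat A(t))-\frac{\eta n}{D}\sum_{s=t-D}^{t-1}b_s-2\Gamma_t.$$
When this is inserted in (1), the terms $n\rho_s$ absorb the terms $b_s$. Thus $\Delta(n)\le2Ce^{-an}$, which gives the upper bound after decreasing $a$.

For the lower bound, follow an optimal cycle with one change. At one designated service of $Q_0$ in each cycle, serve $Q_1$ instead if $Q_0$ is empty. No queue is ever longer than under the original schedule. With probability at least $e^{-n\lambda_0D}(1-e^{-n\lambda_1})$, at least one fewer customer is left behind at that epoch. $\square$

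**Proof of Claim 2.** Take a critical control starting at $v$. It stays in one finite strongly connected component of the critical graph. Choose $L'\in[L,L+C]$ to be a multiple of the period of this component, far enough above $L$ that every critical walk of length $L$ from $v$ can be extended to return to $v$ at time $L'$.

Run the control until time $L$, return to $v$ at time $L'$, and repeat with fresh noise. In each round this changes $W_{i,s}$ only for $s>L-D$. So a round gains at least the original gain minus $C$. It follows that $\kappa L'\ge G_L-C$, and hence
$$\kappa L\le G_L\le\kappa L+C.$$

We now use the mean central limit theorem [14]. A sum of i.i.d. centered variables, each with variance $\sigma^2$ and third absolute moment $\beta$, can be coupled with a centered normal variable of the same variance so that their mean absolute difference is at most $\beta/\sigma^2$. Splitting a Poisson variable into pieces of mean at most one gives couplings with $\mathbb E|\xi_{i,t}-\sqrt n\zeta_{i,t}|\le C$. We take them independently over $(i,t)$.

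A controller who sees either noise sequence can generate the other as it goes, by randomization. Since $W_{i,s}<D$, we get $|G_L^n-\sqrt nG_L|\le CL$. This proves the first assertion.

Finally, use the repeated control in the queueing system, after one pass of a cycle through $v$ has brought the ages to $v$. By (1) and (3), $\Delta(n)\ge(G_L^n-C\sqrt n)/L'$. Let $L\to\infty$. $\square$

**Proof of Claim 3.** Fix a policy, and divide time into blocks $I=(t_0,t_0+L]$ with $L=\lfloor\beta\sqrt n\rfloor$. The constant $\beta>0$ is chosen below.

On each block, define a walk $B$ along critical edges as follows. If $A(t_0)$ is critical, $B$ copies $A$ for as long as $A$ uses critical edges, and then continues by a fixed rule. Otherwise $B$ follows a fixed optimal cycle. Given the history at $t_0$, this is a critical control. By (3) and Claim 2,
$$\mathbb E\sum_{t\in I}S_t(B(t))\ge-\kappa\sqrt n\,L-C(L+\sqrt n).\tag{4}$$

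Put $U=2\sum_{t\in I}\sum_i\sum_{\ell=0}^{D-1}|\xi_{i,t-\ell}|$. Then $\mathbb EU\le CL\sqrt n$ and $\operatorname{Var}U\le CLn$. Choose $\beta$ so that $\mathbb EU\le\eta n/4$. The inequality $(x-y)^+\le x^2/(4y)$ for $y>0$ then gives
$$\mathbb E(U-\eta n/2)^+\le\frac{\operatorname{Var}U}{\eta n}\le CL.\tag{5}$$

If none of $t_0,\dots,t_0+L-1$ is bad, then $A=B$ on $I$. Otherwise, we bound $S_t(A(t))$ at bad times by (2) with $\delta=\eta/2$. All the remaining vertices $A(t)$ and $B(t)$ are critical, so their terms have total absolute value at most $U$. In both cases,
$$\sum_{t\in I}|S_t(A(t))-S_t(B(t))|\le\frac{\eta n}2\sum_{t\in I}(b_{t-1}+b_t)+(U-\eta n/2)^++\sum_{t\in I}\Gamma_t.$$

Sum over the blocks and insert the result in (1). The terms $n\rho_t$ again absorb the terms $b_t$. By (2), (4) and (5),
$$\Delta(n)\le\kappa\sqrt n+C(1+\sqrt n/L),$$
and $\sqrt n/L$ is bounded. $\square$

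**Proof of Claim 4.** There are two optimal cycles from a common vertex, the first starting with a service of some $Q_i$ and the second not. By repeating them, we may assume that they have the same length $P$.

At the first epoch $s$ of each round of length $P$, choose the first cycle if $\zeta_{i,s}>0$, and the second otherwise. Then $W_{i,s}=0$ in the first case and $W_{i,s}\ge1$ in the second. All noise variables that are not inspected are independent of the walk, so they contribute nothing. Therefore $\kappa\ge\sqrt{\lambda_i/(2\pi)}/P$. $\square$

### 4.2 Finding the flexible rates for two queues

We begin with a cost formula that holds for every $d$. For $i\ge1$, write
$$r_i=\frac{\lambda_0}{\lambda_i}=\frac{m_i(m_i-1)}2+\theta_im_i,\qquad m_i\in\{2,3,\dots\},\quad0\le\theta_i<1.$$
Here $m_i=k^*+1$, where $k^*$ is the optimal parameter of [1] for the pair $Q_0,Q_i$ at $\gamma=1$.

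A *visit* is a service of some $Q_i$ with $i\ge1$. A *headway* of $Q_i$ is the closed interval between two consecutive visits to it. A *clash* is a pair of visits at consecutive epochs.

**Lemma 2.** *Let $g_0=\sum_{i\ge1}\big(\lambda_0/m_i+\lambda_i(m_i-1)/2\big)$. The sum of $c$ over a cycle of length $P$ is*
$$g_0P+\sum_{i\ge1}\ \sum_{\text{headways of }Q_i}e_i(\text{length})+\lambda_0\sum_t(A_0(t)-1)^+,\tag{6}$$
*where $e_i(m_i+x)=\lambda_ix(x+1-2\theta_i)/2$.*

**Proof.** We have $A_0(t)\ge1$ exactly when $t$ is a visit. Charge this first unit of age to the headway ending at $t$. A headway of $Q_i$ of length $\ell$ then costs $\lambda_0+\lambda_i\ell(\ell-1)/2$. Subtracting $\ell(\lambda_0/m_i+\lambda_i(m_i-1)/2)$ leaves $e_i(\ell)$. The headway lengths of each queue sum to $P$. $\square$

We call the last two terms of (6) the *excess*. The function $e_i$ is nonnegative on the integers. It vanishes only at $m_i$ and, if $\theta_i=0$, at $m_i-1$. The last term is at least $\lambda_0$ per clash, and is zero if there is no clash.

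**Theorem 2.** *Two queues are flexible if and only if $\lambda_0/\lambda_1=m(m+1)/2$ for an integer $m\ge2$. In that case*
$$\kappa=z_m\sqrt{\lambda_0+m\lambda_1},$$
*where $z_m$ is the unique root of $mz=\mathbb E(Z-z)^+$ and $Z$ is standard normal.*

**Proof.** Using headway $m_1$ throughout gives zero excess, so the optimal cycles are those with zero excess. If $\theta_1>0$, all their headways have length $m_1$. The same holds if $r_1=1$, since a headway of length 1 is a clash. These cases are rigid. In the remaining case $r_1=m(m+1)/2$ with $m\ge2$. Any periodic sequence of headways $m$ and $m+1$ is then optimal, so the rates are flexible.

By the Gaussian version of (3), we may compute the gain as $-\sum_tS_t(B(t))$, with $\zeta$ in place of $\xi$. Consider a headway starting at $\tau$. The only decision is at $\tau+m$. Put
$$X=\zeta_{1,\tau+1}+\dots+\zeta_{1,\tau+m},\qquad Y=\zeta_{0,\tau+m}.$$
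Visiting $Q_1$ gives $S_{\tau+m}=Y$, and postponing gives $S_{\tau+m}=X$. The other terms of this headway have mean zero given the history at $\tau$.

If $J$ is the indicator of postponement, the expected gain is $\mathbb E[J(Y-X)]$ and the length is $m+J$. For $\kappa^*=z_m\sqrt{\lambda_0+m\lambda_1}$ we obtain
$$\mathbb E[\text{gain}-\kappa^*\cdot\text{length}]=\mathbb E[J(Y-X-\kappa^*)]-m\kappa^*\le0.$$
Equality holds for $J=\mathbf 1\{Y-X>\kappa^*\}$. Sum over the headways that start before time $L$. The two ends contribute $O(1)$, so $G_L=\kappa^*L+O(1)$. $\square$

### 4.3 Finding the flexible rates for three or more queues

Call $m_1,\dots,m_d$ **compatible** if there are integers $s_1,\dots,s_d$ with
$$s_i-s_j\not\equiv0,\pm1\pmod{\gcd(m_i,m_j)}\qquad\text{for all }i\ne j.$$
By the Chinese remainder theorem, this says that the progressions $s_i+m_i\mathbb Z$ stay at distance at least 2 from each other. For $d=2$ it means $\gcd(m_1,m_2)\ge4$.

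**Theorem 3.** *Let $d\ge2$.*

*(a) If $m_1,\dots,m_d$ are compatible and all $\theta_i>0$, the rates are rigid.*

*(b) Let $r_1,\dots,r_d$ be independent and uniform on $[1,R]$. As $R\to\infty$, the probability that the rates are rigid while $m_1,\dots,m_d$ are incompatible tends to zero.*

*(c) The probability that the rates are rigid tends to a limit $\alpha_d$, where*
$$\alpha_2=1-\frac{49}{6\pi^2},\qquad(2d)^{-d}\le\alpha_d\le\alpha_2^{\lfloor d/2\rfloor}.$$

The main part is (b). Incompatibility forces some headways to be lengthened or shortened. In the absence of clashes, (6) depends on the lengths used but not on their order. So the rates can be rigid only if neighboring visits prevent every reordering, and we show that this needs an unlikely arithmetic coincidence.

Normalize $\lambda_0=1$, and let $M$ be the value of $m_i$ at $r_i=R$. Fix $\varepsilon\in(0,1/2)$. Call the rates *typical* if $m_i\ge\varepsilon M$ and $\varepsilon\le\theta_i\le1-\varepsilon$ for all $i\ge1$. Typical rates have $M^{-2}\le\lambda_i\le4(\varepsilon M)^{-2}$. Hence, for integers $x$,
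$$\varepsilon x^2/M^2\le e_i(m_i+x)\le4x^2/(\varepsilon M)^2.\tag{7}$$
In this subsection, constants depend only on $d$ and $\varepsilon$, and $M$ is large in terms of them. Write $\|x\|_m$ for the distance from $x$ to $m\mathbb Z$.

**Claim 5.** *Typical rates satisfy $g-g_0\le CM^{-4}$.*

**Claim 6.** *There is an integer constant $K$ such that typical, rigid rates with incompatible $m_1,\dots,m_d$ satisfy one of the following.*

*(R1) $\|km_i\|_{m_j}\le K+4$ for some $i\ne j$ and some integer $1\le k\le K$.*

*(R2) $\|pm_i\|_{m_j}\le K+4$ and $\|p'm_i\|_{m_{j'}}\le K+4$ for some distinct $i,j,j'$ and some integers $1\le p,p'\le KM$ with $|p-p'|\le K$.*

**Claim 7.** *The probability that the rates are typical and satisfy (R1) or (R2) is at most $M^{-1+o(1)}$.*

**Proof of Claim 5.** Plan visits to $Q_i$ at the times $s_i+m_i\mathbb Z$, with independent uniform phases $s_i$. Call two planned visits close if they are at most $2d$ apart. The expected number of planned visits per epoch that are close to another one is at most
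$$\sum_{i\ne j}\frac{4d+1}{m_im_j}\le CM^{-2}.$$
Fix phases for which this bound holds.

Group the planned visits into maximal chains of close visits. A chain has at most $d$ members. Otherwise two of its first $d+1$ members would belong to the same queue and be at most $2d^2<\varepsilon M$ apart.

If a chain starts at $t$, move its members in order to $t,t+2,t+4,\dots$, breaking ties by index. Serve $Q_0$ at all other epochs. The next chain starts after $t+2d$, so this is a periodic schedule with no clash.

Isolated visits do not move, and the others move by at most $2d^2$. Thus at most $CM^{-2}$ headways per epoch change, each by at most $4d^2$. The claim follows from (6) and (7). $\square$

**Proof of Claim 6.** Take an optimal cycle of length $P$ and extend it periodically. The *deviation* of a headway of $Q_i$ of length $\ell$ is $|\ell-m_i|$. We proceed in four steps.

*Step 1: there is a long window with bounded total deviation.* By (6), (7) and Claim 5, one period has at most $CPM^{-4}$ clashes, and its squared deviations sum to at most $CPM^{-2}$.

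Consider a uniformly placed window of $H=(4d^3+2)M^2$ epochs. A headway with deviation $x\ge1$ meets at most $H+M+x\le2Hx$ translates of the window. So the expected total deviation of the headways meeting the window is at most $2H\cdot CM^{-2}$, which is bounded. The expected number of clashes in the window is $O(M^{-2})$.

By Markov's inequality, some window contains no clash, and the headways meeting it have total deviation at most a constant $K$. Fix this window. We may assume that $K$ is an integer with $K\ge2(4d^3+2)/\varepsilon$.

*Step 2: every change of headway is blocked.* Suppose that a visit to $Q_i$ at time $t$ separates headways of lengths $\ell\ne\ell'$, in this order, and that $[t-2,t+2]$ lies in the window. We show that there is a visit at $t-2$ or $t+2$.

Suppose not. The window has no clash, so $Q_0$ is served at $t\pm1$ and $t\pm2$. Exchange the visit with the service at $t+1$ if $\ell<\ell'$, and with the service at $t-1$ if $\ell>\ell'$. This creates no clash, and it changes the cost by
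$$\lambda_i(1-|\ell-\ell'|)\le0.$$

Making this exchange periodically, with a large multiple of $P$ as the period, gives another optimal cycle. Every queue is served between successive exchanges, so the two cycles have the same age vector just before an exchange. They leave it by different edges, which contradicts rigidity.

Thus there is a visit at $t-2$ or $t+2$. It is to a different queue, because headways meeting the window have length at least $\varepsilon M-K>2$.

*Step 3: changes of headway occur throughout the window.* Split the window into $2d^3+1$ blocks of $2M^2$ epochs. Each block meets a headway with nonzero deviation. Otherwise the visits in that block would be exactly those of some progressions $s_i+m_i\mathbb Z$. By incompatibility, two of these progressions come within distance 1, and they do so periodically with period at most $M^2$. The block would then contain two simultaneous visits or a clash.

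For each of the $d^3$ even-numbered blocks, choose such a headway, say of $Q_i$. Extend it to a maximal run of consecutive headways of $Q_i$ of equal length. Each has length at most $M+K$, and $(K+1)(M+K)+2<M^2$. If the run had more than $K$ headways, then $K+1$ of them would lie in the window, contrary to Step 1.

So the run has $k\le K$ headways and stays within distance $M^2-2$ of its block. In particular, the runs for different even-numbered blocks are disjoint.

Step 2 applies at both ends of the run. Its first visit is at distance 2 from a visit to some $Q_j$, and its last visit is at distance 2 from a visit to some $Q_{j'}$, where $j,j'\ne i$. Call $(i,j,j')$ the *type* of the run.

*Step 4: blocking forces a coincidence.* Suppose that two visits to $Q_i$ are $p$ headways apart, that each is at distance 2 from a visit to the same $Q_j$, and that all four visits lie in the window. Comparing the elapsed times for the two queues and using Step 1 gives
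$$\|pm_i\|_{m_j}\le K+4.\tag{8}$$

If some run has $j=j'$, then (8) applied to its two ends gives (R1).

Otherwise every type consists of three distinct indices. There are fewer than $d^3$ such types, so two runs have the same type $(i,j,j')$. Let their first visits be $p$ headways apart and their last visits $p'$ headways apart. Then $|p-p'|\le K$ and
$$1\le p,p'\le\frac H{\varepsilon M-K}\le KM.$$
Applying (8) to both pairs gives (R2). $\square$

**Proof of Claim 7.** We have
$$\Pr(m_j=m)=\frac m{R-1}\quad(2\le m<M),\qquad\max_m\Pr(m_j=m)\le\frac3M.\tag{9}$$
Condition on a value $m_i\ge\varepsilon M$, and fix $1\le p\le KM$. The event $\|pm_i\|_{m_j}\le K+4$ requires $m_j$ to divide one of $2K+9$ given integers in $[1,2KM^2]$. Each of these has at most $M^{o(1)}$ divisors [15, Theorem 315]. So the event has probability at most $M^{-1+o(1)}$.

Condition (R1) is a union of $O(1)$ such events. Condition (R2) is a union of $O(M)$ intersections of two such events, which are independent given $m_i$. Both therefore have probability at most $M^{-1+o(1)}$. $\square$

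**Proof of Theorem 3.** (a) Compatibility gives a cycle with zero excess, so every optimal cycle has zero excess. Since $\theta_i>0$, all its headways of $Q_i$ have length $m_i$. A critical edge from $v$ therefore visits $Q_i$ exactly when $v_i=m_i-1$, and serves $Q_0$ if there is no such $i$. Hence $v$ determines the edge.

(b) The rates fail to be typical with probability at most $d(\varepsilon^2+2\varepsilon)+o(1)$. Apply Claims 6 and 7, let $R\to\infty$, and then let $\varepsilon\to0$.

(c) By (a) and (b), it suffices to study the probability of compatibility. By (9), each $m_i$ is asymptotically uniform modulo any fixed integer, and $\Pr(k\text{ divides }m_i)\le3/k$. Thus some pairwise gcd exceeds $k$ with probability at most $9d^2/k$.

Outside this event, compatibility is unchanged if each gcd is replaced by $\gcd(m_i,m_j,k!)$. The modified condition depends only on residues modulo $k!$, so its probability converges. Since $k$ is arbitrary, $\alpha_d$ exists.

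Möbius inversion and dominated convergence give
$$\Pr(\gcd(m_1,m_2)=k)=\sum_{l\ge1}\mu(l)\Pr(kl\text{ divides }m_1)^2\longrightarrow\frac6{\pi^2k^2}.$$
Consequently,
$$1-\alpha_2=\frac6{\pi^2}\Big(1+\frac14+\frac19\Big)=\frac{49}{6\pi^2}.$$

For general $d$, compatibility implies compatibility of $\lfloor d/2\rfloor$ disjoint pairs, and these events are independent. This gives the upper bound. If $2d$ divides every $m_i$, then $s_i=2i$ shows compatibility. This gives the lower bound. $\square$

**Remark.** Combining Theorems 1 and 3, for three queues and all but a vanishing fraction of $(r_1,r_2)\in[1,R]^2$,
$$\Delta(n)=\begin{cases}e^{-\Theta(n)}&\text{if }\gcd(m_1,m_2)\ge4,\\ \kappa\sqrt n+O(1)\text{ with }\kappa>0&\text{if }\gcd(m_1,m_2)\le3.\end{cases}$$
Here $\lambda$ is fixed as $n\to\infty$, and the constants are not uniform in $\lambda$. We have not determined the exact exponential rate in the rigid case, and we do not treat a fixed discount factor $\gamma<1$.

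## 5. Numerical examples

Open sets of flexible rates already appear at moderate ratios.

**Theorem 4.** *All rates in a neighborhood of $\lambda^*=(60,10,1)$ are flexible, and for them*
$$\Delta(n)=\frac1{11}\sqrt{\frac{n(\lambda_0+3\lambda_1)}{2\pi}}+O(1).$$

**Proof.** At $\lambda^*$, zero excess means that there is no clash, $Q_1$ has headways 3 or 4, and $Q_2$ has headway 11. Each visit to $Q_2$ must then be the midpoint of a headway of $Q_1$ of length 4. Between visits to $Q_2$ at times 0 and 11, queue $Q_1$ is therefore visited at $2,5,9$ or at $2,6,9$.

Both choices have zero excess, so the optimal cycles are exactly the concatenations of these two patterns. They all have the mean age vector $\bar v=(4,15,55)/11$.

Now let $\lambda=\lambda^*+\nu$. The function $\nu\cdot(v-\bar v)$ sums to zero around every optimal cycle of $\lambda^*$. So on the critical edges it equals $\phi(v)-\phi(v')$, for some $\phi=O(\|\nu\|)$ supported on the critical vertices.

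In Lemma 1, replace $\lambda^*$, $g$ and $h$ by $\lambda$, $\lambda\cdot\bar v$ and $h+\phi$. The new $\rho$ is zero on the old critical edges, and at least $(\eta-C\|\nu\|)(1+|v|)$ elsewhere. Hence the optimal cycles are unchanged for small $\nu$.

A critical control makes one decision every 11 epochs, at time 5 of the pattern. Postponing the visit gains $\zeta_{0,5}-\zeta_{1,3}-\zeta_{1,4}-\zeta_{1,5}$, plus later noise of conditional mean zero. It is optimal to postpone exactly when this quantity is positive. Its positive part has mean $\sqrt{(\lambda_0+3\lambda_1)/(2\pi)}$, and Theorem 1 completes the proof. $\square$

**Remark.** The exceptional set in Theorem 3(b) cannot be removed. At $\lambda=(24,4,3)$, Lemma 2 shows that the only optimal pattern is $Q_1Q_0Q_2Q_0$. By the perturbation argument above, this remains true when $r_1$ is slightly below 6. Those rates are rigid although $(m_1,m_2)=(3,4)$.

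Table 1 evaluates the formulas of Theorems 1–4. No simulation is involved.

| $\lambda$ | Optimal headways | $g$ | Type | $\Delta(n)$ |
|---|---|---|---|---|
| $(1,1)$ | 2 | 1 | rigid | $e^{-\Theta(n)}$ |
| $(3,1)$ | 2 or 3 | 2 | flexible | $\approx0.361\sqrt n$ |
| $(5,1)$ | 3 | 2.67 | rigid | $e^{-\Theta(n)}$ |
| $(6,1)$ | 3 or 4 | 3 | flexible | $\approx0.344\sqrt n$ |
| $(9,1)$ | 4 | 3.75 | rigid | $e^{-\Theta(n)}$ |
| $(10,1)$ | 4 or 5 | 4 | flexible | $\approx0.333\sqrt n$ |
| $(72,9,1)$ | 4; 12 | 43 | rigid | $e^{-\Theta(n)}$ |
| $(60,10,1)$ | 3 or 4; 11 | 40.45 | flexible | $\approx0.344\sqrt n$ |

*Table 1: The gap for large $n$.*

Of the four ratios $1,3,5,9$ tested in [1], only $3$ is flexible. As traffic grows, the saving from observing the queues tends to infinity at that ratio and tends to zero at the other three.

## References

[1] Y. Liu, Z. Wang, A simple policy for multiple queues with size-independent service times, arXiv:1306.3513 (2013).

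[2] C. Xia, G. Michailidis, N. Bambos, P. W. Glynn, Optimal control of parallel queues with batch service, Probab. Engrg. Inform. Sci. 16 (2002) 289–307.

[3] J. van der Wal, U. Yechiali, Dynamic visit-order rules for batch-service polling, Probab. Engrg. Inform. Sci. 17 (2003) 351–367.

[4] O. Boxma, J. van der Wal, U. Yechiali, Polling with batch service, Stochastic Models 24 (2008) 604–625.

[5] Optimal control for parallel queues with a single batch server, Oper. Res. Lett. (2022). Cited from memory.

[6] Y. Hu, J. Dong, O. Perry, Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times, arXiv:2005.08840.

[7] S. Anily, C. A. Glass, R. Hassin, The scheduling of maintenance service, Discrete Appl. Math. 82 (1998) 27–42.

[8] S. Anily, C. A. Glass, R. Hassin, Scheduling maintenance services to three machines, Ann. Oper. Res. 86 (1999) 375–391.

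[9] A. Bar-Noy, R. Bhatia, J. Naor, B. Schieber, Minimizing service and operation costs of periodic scheduling, Math. Oper. Res. 27 (2002) 518–544.

[10] W. D. Wei, C. L. Liu, On a periodic maintenance problem, Oper. Res. Lett. 2 (1983) 90–93.

[11] F. Baccelli, G. Cohen, G. J. Olsder, J.-P. Quadrat, *Synchronization and Linearity*, Wiley, 1992.

[12] N. Gast, B. Gaujal, C. Yan, LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality, arXiv:2106.10067.

[13] C. Yan, W. Wang, L. Ying, Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation, arXiv:2410.15003.

[14] L. Goldstein, Bounds on the constant in the mean central limit theorem, Ann. Probab. 38 (2010) 1672–1689.

[15] G. H. Hardy, E. M. Wright, *An Introduction to the Theory of Numbers*, Oxford University Press.
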